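# Polynomial-Time Guarantees for Multilevel Splitting with the Gibbs Sampler on Discrete Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Splitting needs samples conditioned on the level sets of a score. For discrete inputs they are usually drawn with the single-site Gibbs sampler. We prove that this sampler mixes, and that the whole algorithm has polynomial cost, for a large class of interacting scores.

Let $U$ have $n$ independent coordinates on a finite alphabet, with probabilities bounded below. Let $H$ be a sum of bounded integer terms of bounded arity and degree, depending on every coordinate. Assume that the Gibbs measures with weights $e^{-\beta H}$ satisfy a dimension-free modified log-Sobolev inequality up to the value of $\beta$ that matches the target level $t$. Assume also that this value is bounded, or that $H$ has no energy barrier. Then the Gibbs sampler on each level set down to the target mixes in polynomial time from typical starting points. Moreover, Walter's non-strict splitting estimator approximates $\mathrm P[H(U)\le t]$ within relative error $\varepsilon\ge e^{-cn}$ in time polynomial in $n/\varepsilon$.

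This covers all tail probabilities above $e^{-cn}$ for every such score, with no mixing assumption. It also covers the counting of weighted independent sets in bounded-degree graphs below the hardness threshold. A separate construction gives the same conclusions for random $k$-SAT with $k$ large and density at most $2^{k-15}/k^2$.

**Mathematics Subject Classification.** 65C05, 60J10, 68W20, 82B20.

**Keywords.** Rare Event Simulation, Multilevel Splitting, Gibbs Sampler, Counting, Reverse Hypercontractivity, Microcanonical Ensemble.

## Introduction

Many reliability and counting problems ask for the probability that a function of a large discrete random vector takes an extreme value. Let $U=(U_1,\dots,U_n)$ have independent coordinates and let $H$ be an integer-valued score. We want to estimate $p_t=\mathrm P[H(U)\le t]$. If $U$ is uniform and $H$ counts violated constraints, $p_0$ gives the number of solutions. Such probabilities are typically exponentially small in $n$, which rules out crude Monte Carlo.

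Multilevel Splitting writes
$$p_t=\prod_{j>t}\mathrm P[H(U)\le j-1\mid H(U)\le j]$$
and estimates each factor with samples from the level set $\{H\le j\}$. Botev and Kroese [1] and Rubinstein [20] developed this approach for counting. They draw the samples with the Gibbs sampler, which redraws one coordinate at a time under the constraint. Nested sampling [22] needs the same conditional laws, and the dynamics is a close relative of Creutz's microcanonical algorithm [8].

Walter [25] settled the statistical difficulty caused by ties. He extended the Last Particle Algorithm [11] to discontinuous scores and obtained an unbiased estimator. For a discrete score, its relative variance is controlled by the number of levels alone. His theory assumes exact conditional samples, while his experiment on SAT uses the Gibbs sampler. This leaves the question of whether the algorithm that is actually run has polynomial cost.

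The analyses that allow Markov moves do not answer it. They either let the number of particles grow on a fixed problem [3, 21] or take the mixing times as given [17]. Mixing under a global constraint is understood mainly when the constraint is linear. Examples are knapsack constraints [18], fixed magnetization [10, 16] and fixed cardinality [13]. We know of no general bound when the constraint is itself an interacting energy.

Much more is known about the Gibbs measures $\mu_\beta$ with weights $e^{-\beta H}$, but these results do not restrict to level sets. Conditioning does not preserve a spectral gap. At fixed $\beta$, a level set has nearly all its mass in a very thin shell, whereas the dynamics for $\mu_\beta$ lets the energy wander by about $\sqrt n$.

The goal of this paper is to make that transfer. We consider sums of bounded terms of bounded arity and degree. Theorem 1.10 assumes a modified log-Sobolev inequality for $\mu_\beta$. It also assumes either that $\beta$ is bounded and $H$ depends on every coordinate, or that $H$ has no energy barrier. It concludes that the Gibbs sampler on level sets mixes in polynomial time from typical points. It follows that Walter's algorithm agrees with its ideal version with high probability, however the chains are restarted from past samples. For relative errors $\varepsilon\ge e^{-cn}$, splitting then has cost polynomial in $n/\varepsilon$ in the following cases.

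1. All tail probabilities $p_t\ge e^{-cn}$, for any score of the above form that depends on every coordinate.
2. Tails of the Ising energy on bounded-degree graphs, inside the uniqueness regime.
3. Weighted independent sets on bounded-degree graphs, at any fugacity below the threshold beyond which approximation is NP-hard.
4. Counting solutions of random $k$-SAT, for large $k$ and density at most $2^{k-15}/k^2$.

In the last case the degrees are unbounded, and a direct construction replaces the functional inequality. Other algorithms reach higher densities, namely the reconstruction threshold for sampling [27, 28] and the condensation threshold for counting [29]. What is new here is the control of all level sets, and hence of splitting.

The proof uses reverse hypercontractivity [19]. It shows that a very short run of the unconstrained dynamics links any two sets of inverse polynomial mass, such as two halves of a thin shell. A short run changes only small blocks that do not interact, so the energy is linear in these changes. The balanced permutations of Morris and Sinclair [18] then reorder the changes so that the path stays in the shell.

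Section 1 recalls the algorithm and states the general results. Section 2 treats the examples. The proofs are in the Appendix.

## 1. Splitting with the Gibbs sampler

### 1.1. The non-strict random walk

Fix $K\ge2$. Throughout, $\mu=\mu_1\otimes\dots\otimes\mu_n$ is the law of $U$ on $\mathcal A^n$, where $\mathcal A$ is finite and $\mu_i(x)\ge1/K$ for all $i$ and $x$. The score $H$ takes integer values in $[0,K^2n]$. For an integer $t$ we put
$$\Omega_t=\{H\le t\},\qquad p_t=\mu(\Omega_t),\qquad \pi_t=\mu(\cdot\mid\Omega_t),$$
and we only consider levels with $p_t>0$.

The kernel $G_{t,i}$ redraws coordinate $i$ from $\mu_i$ conditioned on staying in $\Omega_t$. A *sweep* of the Gibbs sampler is $G_t=G_{t,1}\cdots G_{t,n}$. The following algorithm runs $N$ non-strict random walks of [25] for the variable $X=-H(U)$, always advancing a lowest one.

> **Algorithm 1.** Input: a target level $t$, and integers $N\ge3$ and $s\ge1$.
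>
> 1. Draw $N$ independent particles from $\mu$ and store them. Set all $r_j=0$.
> 2. While the largest value $j$ of $H$ among the particles exceeds $t$:
>    - increase $r_j$ by one;
>    - choose any stored configuration $u\in\Omega_j$, draw $u'\sim G_j^s(u,\cdot)$ and store $u'$;
>    - replace one particle with $H=j$ by $u'$.
> 3. Return $\displaystyle\widehat p=\prod_{j>t}\frac{N-1}{N-1+r_j}$.

The choice of $u$ may depend arbitrarily on the past. The *ideal algorithm* draws $u'$ from $\pi_j$ instead.

**Proposition 1.1** (Walter [25, Propositions 1.6 and 1.11]). *In the ideal algorithm, $\mathrm E[r_j]=N(p_j/p_{j-1}-1)$, the estimator $\widehat p$ is unbiased, and*
$$\frac{\operatorname{var}[\widehat p\,]}{p_t^2}\le\Big(\frac{N-1}{N-2}\Big)^{K^2n}-1 .$$

It remains to bound the ratios $p_j/p_{j-1}$ and the number $s$ of sweeps.

### 1.2. From Gibbs measures to level sets

For $\beta\ge0$ let $\mu_\beta(u)=\mu(u)e^{-\beta H(u)}/z_\beta$, where $z_\beta$ is the normalizing constant. The inverse temperature matching the level $t$ is
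$$\beta(t)=\min\{\beta\ge0:\ \mu_\beta(\Omega_t)\ge1/2\}.$$
It is finite and non-increasing in $t$.

Let $\mathcal E(f,g)=\sum_i\mathrm E_{\mu_\beta}[\operatorname{cov}_i(f,g)]$, where $\operatorname{cov}_i$ is the covariance given all coordinates but the $i$-th. This is the Dirichlet form of the *Glauber dynamics*, which redraws each coordinate at rate 1 from its conditional law under $\mu_\beta$. The *modified log-Sobolev inequality* $\mathrm{MLSI}(\rho)$ is
$$\rho\operatorname{Ent}(f)\le\mathcal E(f,\log f)\quad\text{for all }f>0,$$
where $\operatorname{Ent}(f)=\mathrm E[f\log f]-\mathrm E[f]\log\mathrm E[f]$.

**Definition 1.2.** The score $H$ is *$K$-local* if it is a sum of terms with values in $\{0,\dots,K\}$, each involving between 1 and $K$ coordinates, with each coordinate in at most $K$ terms.

It is *barrier-free* if any two configurations $u,v$ are joined by a path of single-coordinate changes along which $H\le\max(H(u),H(v))$, and which leaves alone the coordinates where $u$ and $v$ agree.

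A non-decreasing function on $\{0,1\}^n$ is barrier-free, since one can go down from $u$ to $u\wedge v$ and then up to $v$.

The next definition collects what the proof needs from $\mu_\beta$.

**Definition 1.3** (Local coupling). Let $a\ge1$. A *local coupling of $\mu_\beta$ with constant $a$* is a random triple $(Z,Z',\mathcal V)$, where $\mathcal V$ is a family of disjoint sets of coordinates called *blocks*, with the following four properties.

- **(C1)** $Z$ and $Z'$ have law $\mu_\beta$ and agree outside the blocks. Given $\mathcal V$, the law of the pair is unchanged by exchanging $Z_V$ and $Z'_V$ for any one block $V$.
- **(C2)** On the configurations $u$ that agree with $Z$ outside the blocks, $H$ has the form $H(u)=\text{constant}+\sum_{V\in\mathcal V}h_V(u_V)$.
- **(C3)** $\mathrm P[Z\in A,\ Z'\in A']\ge(\mu_\beta(A)\mu_\beta(A'))^a$ for all sets $A,A'$.

Call a block *active* if $h_V(Z_V)\ne h_V(Z'_V)$. Call it *free* if $Z_V$ and $Z'_V$ are joined by single-coordinate changes in $V$ along which $h_V\le\max(h_V(Z_V),h_V(Z'_V))$.

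- **(C4)** For each $\ell\in[\log n,n/a]$ there is a deterministic family $\mathcal F_\ell$ of at most $e^{a\ell}$ sets, each of at most $a\ell$ coordinates, such that both of the following hold with probability at least $1-e^{-\ell}$.
  - Every block belongs to $\mathcal F_\ell$ and satisfies $\max h_V-\min h_V\le a\ell$.
  - Either all blocks are free, or $\beta\le a$ and at least $n/a$ blocks are both free and active.

Property (C3) comes from the following form of reverse hypercontractivity. We include its short proof to fix the normalization.

**Lemma 1.4** (Mossel, Oleszkiewicz and Sen [19]). *Assume $\mathrm{MLSI}(\rho)$, and let $(\xi_\tau)_{\tau\ge0}$ be the stationary Glauber dynamics. For $\tau>0$ and functions $f,g$ with values in $[0,1]$,*
$$\mathrm E[f(\xi_0)g(\xi_\tau)]\ge(\mathrm E[f]\,\mathrm E[g])^{1/(1-e^{-\rho\tau/2})}.$$

**Proposition 1.5.** *Let $H$ be $K$-local and let $\mu_\beta$ satisfy $\mathrm{MLSI}(\rho)$. Assume that $\beta\le K$ and $H$ depends on every coordinate, or that $H$ is barrier-free. Then $\mu_\beta$ has a local coupling with a constant $a=a(K,\rho)$.*

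From now on $C$ denotes a constant that depends only on $K$ and $a$. It may increase from line to line. For $\beta=\beta(t)$ and $u\in\Omega_t$ we have
$$\mu_\beta(u)=\kappa_t\,e^{\beta(t-H(u))}\,\pi_t(u),\qquad\text{where }\ \kappa_t=\frac{e^{-\beta t}p_t}{z_\beta}\le1. \tag{1}$$

**Proposition 1.6** (Comparison of the two laws). *Suppose $\mu_{\beta(t)}$ has a local coupling with constant $a$, and $n\ge C$. Then $\kappa_t\ge n^{-C}$ and $p_{t+1}\le n^Cp_t$.*

Exchanging blocks between $Z$ and $Z'$ produces a discrete cube on which $H$ is affine. To cross this cube we use the theorem of Morris and Sinclair [18] on balanced almost uniform permutations, in the following form.

> There is an absolute integer $b\ge1$ with this property. For any reals $v_1,\dots,v_M\in[-B,B]$ with sum $v$, there is a random ordering of the indices whose partial sums all lie in $[\min(0,v)-bB,\ \max(0,v)+bB]$, and whose first $j$ indices form any given set with probability at most $bM^b/\binom Mj$.

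We cannot afford any overshoot, so we first make room below the level.

**Lemma 1.7** (Paths in a slab). *Let $M\ge1$, let $B\ge0$ be an integer, and let $L(x)=\sum_iw_ix_i$ on $\{0,1\}^M$ with $w_i\in\{0,\dots,B\}$. Write $\bar x$ for the vertex opposite to $x$, and $L^-\le L^+$ for the two numbers $L(x),L(\bar x)$. Let $I\subset\{i:w_i\ge1\}$.*

*(i) Suppose $|I|\ge4(b+1)B$. Call $x$ regular if $\sum_{i\in I}x_i\in[|I|/4,3|I|/4]$. Each regular $x$ is joined to $\bar x$ by a random path on which*
$$L^--(2b+2)B\le L\le L^+. \tag{2}$$
*Both ends of any step in a direction outside $I$ satisfy $L\le L^+-B$. For each vertex $y$, the expected number of these paths that visit $y$ is at most $(M+1)^Ce^{CB}$.*

*(ii) Suppose $I=\{i:w_i\ge1\}$. Every $x$ is joined to $\bar x$ by a path satisfying (2), in such a way that each vertex lies on at most $M+1+2^{|I|}$ of the paths.*

For $A\subset\Omega_t$, define the flow out of $A$ by
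$$Q(A)=\sum_{i=1}^n\sum_{u\in A}\pi_t(u)\,G_{t,i}(u,\Omega_t\setminus A).$$

**Proposition 1.8** (No bottleneck between large sets). *Suppose $\mu_{\beta(t)}$ has a local coupling with constant $a$. Let $n\ge C$ and $e^{-n/C}\le\delta\le1/4$. Then $Q(A)\ge(\delta/n)^C$ whenever $\delta\le\pi_t(A)\le1-\delta$.*

### 1.3. Probability estimators

A bound of this kind is usually turned into mixing from a warm initial law [15]. Algorithm 1 starts from individual stored points, so we need mixing from most individual points.

**Lemma 1.9.** *Let $\delta\le1/4$, and suppose $Q(A)\ge\phi>0$ whenever $\delta\le\pi_t(A)\le1-\delta$. Then*
$$\sum_u\pi_t(u)\,\|G_t^s(u,\cdot)-\pi_t\|_{TV}\le2\delta+\frac{3n^2}{\phi}\sqrt{\frac{\log K}{s}} .$$

**Theorem 1.10.** *Let $H$ be $K$-local and let $p_t>0$. Assume that $\mu_\beta$ satisfies $\mathrm{MLSI}(\rho)$ for all $\beta\le\beta(t)$, and that one of the following holds:*

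- *(a) $\beta(t)\le K$ and $H$ depends on every coordinate;*
- *(b) $H$ is barrier-free.*

*Then there is $C=C(K,\rho)$ such that the following hold for $n\ge C$.*

*(i) For every $j\ge t$, every $\delta\in[e^{-n/C},1/2]$ and every $s\ge(n/\delta)^C$,*
$$\sum_u\pi_j(u)\,\|G_j^s(u,\cdot)-\pi_j\|_{TV}\le\delta .$$

*(ii) Let $\delta\le1/2$, $N/\delta\le e^{n/C}$ and $s\ge(nN/\delta)^C$. Algorithm 1 can be coupled with the ideal algorithm so that, with probability at least $1-\delta$, they make the same draws and stop after at most $Nn^C/\delta$ of them.*

*The same conclusions hold, with $C=C(K,a)$, for any score such that $\mu_{\beta(j)}$ has a local coupling with constant $a$ for all $j\ge t$.*

**Corollary 1.11.** *Under either set of hypotheses of Theorem 1.10 there is a constant $C'$, depending on the same parameters, with the following property. Let $n\ge C'$ and $e^{-n/C'}\le\varepsilon\le1$, and take*
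$$N=2+\lceil16K^2n/\varepsilon^2\rceil,\qquad s=\lceil(8nN)^C\rceil .$$
*With probability at least $3/4$, Algorithm 1 stops after at most $(n/\varepsilon)^{C'}$ single-coordinate updates and returns $\widehat p$ with $|\widehat p-p_t|\le\varepsilon p_t$.*

The measures $\mu_\beta$ appear only in the analysis. The algorithm never has to find $\beta(t)$.

## 2. Examples

We say that splitting is *polynomial at level $t$* when the conclusions of Theorem 1.10 and Corollary 1.11 hold. In each statement below, the constants depend only on the parameters that are fixed in it.

### 2.1. Tail probabilities of local scores

For small $\beta$ the functional inequality holds automatically. This is already enough to reach exponentially rare events.

**Proposition 2.1.** *Fix $K$. There is $c>0$ such that, for every $K$-local score depending on every coordinate, splitting is polynomial at every level $t$ with $p_t\ge e^{-cn}$.*

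For particular models the range of levels is explicit.

**Proposition 2.2.** *Fix $\Delta\ge3$ and $\beta_1<\log\frac{\Delta}{\Delta-2}$. Let $U$ be a uniform 2-colouring of a graph with all degrees in $[1,\Delta]$. Let $H$ be the number of monochromatic edges, or the number of bichromatic edges. Splitting is polynomial at every level $t$ with $\beta(t)\le\beta_1$.*

### 2.2. Counting independent sets

Consider a graph on $n$ vertices. Let the $U_i$ be Bernoulli variables with parameter $\lambda/(1+\lambda)$, and let $H(u)=\sum u_iu_j$, summed over the edges. Then $(1+\lambda)^np_0$ is the sum of $\lambda^{|S|}$ over all independent sets $S$.

**Proposition 2.3.** *Fix $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. On graphs of maximum degree at most $\Delta$, splitting is polynomial at every level $t\ge0$.*

This is the range of Weitz's specialized algorithm [26]. For $\lambda>\lambda_c(\Delta)$, no polynomial-time randomized approximation scheme exists unless NP = RP [23]. In particular, taking $\lambda=1$, splitting counts independent sets up to degree 5, and the problem is hard from degree 6.

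### 2.3. The SAT problem

Draw $\lfloor\alpha n\rfloor$ independent clauses, each with a uniform set of $k$ variables and independent uniform signs. Let $U$ be uniform on $\{0,1\}^n$ and let $H$ count violated clauses, so that $2^np_0$ is the number of solutions. This is the score used in [20, 25]. The degrees are unbounded, so Proposition 1.5 does not apply. We build a local coupling directly.

**Theorem 2.4.** *There is $k_0$ such that the following holds for fixed $k\ge k_0$ and $0<\alpha\le2^{k-15}/k^2$. With probability tending to 1 as $n\to\infty$, the formula is satisfiable, and every $\mu_\beta$ has a local coupling with a constant depending only on $k$. Hence splitting is polynomial at every level $t\ge0$.*

The construction turns a uniform assignment into an exact sample of $\mu_\beta$, by copying a few small patches from an independent sample of $\mu_\beta$. Reverse hypercontractivity is then needed only for the uniform law.

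## 3. Conclusion

Under the hypotheses of Theorem 1.10, the exact conditional sampling assumed in [25] can be replaced by polynomially many Gibbs sweeps. The distributional results of that paper then hold for the implemented algorithm, up to an error $\delta$ in total variation. For local scores satisfying (a) or (b), modified log-Sobolev inequalities for the Gibbs measures thus become complexity bounds for splitting.

The results have limits. The exponents are large and depend on the model, so they do not justify the few sweeps used in practice. Mixing is proved from typical starting points only. Theorem 2.4 does not cover the dense 3-SAT benchmark of [25]. We leave open whether a polylogarithmic number of sweeps suffices, and whether splitting reaches the reconstruction threshold on random formulas.

## Appendix

### Proof of Lemma 1.4

By approximation we may take $f,g>0$. Let $f_\sigma(u)=\mathrm E[f(\xi_\sigma)\mid\xi_0=u]$, and define $g_\sigma$ likewise. For $0\le\sigma<\tau/2$ put $q=q(\sigma)=1-e^{\rho(\sigma-\tau/2)}\in(0,1)$, so that $q'=-\rho(1-q)$. Differentiation gives
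$$\mathrm E[f_\sigma^q]\,\frac{d}{d\sigma}\Big(\frac1q\log\mathrm E[f_\sigma^q]\Big)=-\frac{\rho(1-q)}{q^2}\operatorname{Ent}(f_\sigma^q)-\mathcal E(f_\sigma^{q-1},f_\sigma).$$

For $0<x<y$, the function $J(r)=\int_x^yv^r\,dv$ is log-convex, so $J(0)J(q-2)\ge J(q-1)J(-1)$. Applying this to each pair of states in the Dirichlet form yields
$$-\mathcal E(f_\sigma^{q-1},f_\sigma)\ge\frac{1-q}{q^2}\,\mathcal E(f_\sigma^q,\log f_\sigma^q).$$
By $\mathrm{MLSI}(\rho)$ the derivative is therefore non-negative. Letting $\sigma\uparrow\tau/2$ and using $f\le1$, we get
$$\mathrm E[\log f_{\tau/2}]\ge\frac{\log\mathrm E[f^{q(0)}]}{q(0)}\ge\frac{\log\mathrm E[f]}{q(0)} .$$
The same holds for $g$. By reversibility and Jensen's inequality,
$$\mathrm E[f(\xi_0)g(\xi_\tau)]=\mathrm E[f_{\tau/2}\,g_{\tau/2}]\ge\exp\big(\mathrm E[\log f_{\tau/2}]+\mathrm E[\log g_{\tau/2}]\big).\qquad\square$$

### Proof of Proposition 1.5

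Call two coordinates neighbours if they occur in a common term. This graph has degree at most $K^2$, so it has at most $n(eK^2)^j$ connected sets of size $j$.

Run the stationary Glauber dynamics for time $\tau=(eK)^{-2}$, and set $Z=\xi_0$ and $Z'=\xi_\tau$. The blocks are the connected components of the set of coordinates whose clock rang. The splitting of a sparse random set into small components is used in the same way in [6].

*(C1)–(C3).* No term involves two blocks, which gives (C2). Lemma 1.4 gives (C3).

For (C1), condition on the blocks and on $Z$ outside them. The blocks then evolve independently. On a block $V$, the configuration $Z_V$ has the conditional Gibbs law, and $Z'_V$ is obtained from it by a random sequence of single-coordinate updates. Each update is reversible, and the sequence has the same law as its reverse. Thus $(Z_V,Z'_V)$ is exchangeable.

*(C4).* Let $\mathcal F_\ell$ consist of the connected sets of size at most $3\ell$. A given set of $j$ clocks all ring with probability at most $\tau^j$. Hence a larger block exists with probability at most $ne^{-3\ell}\le e^{-2\ell}$. Also $\max h_V-\min h_V\le K^2|V|$. If $H$ is barrier-free, all blocks are free, and we are done.

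Otherwise $\beta\le K$. Every single-coordinate conditional probability under $\mu_\beta$ is then at least $e^{-K^3}/K$. Choose greedily at least $n/(K^2+1)^2$ coordinates with disjoint closed neighbourhoods. Since $H$ depends on each chosen coordinate $i$, there are a pattern on its closed neighbourhood and a new value at $i$ that changes $H$.

Consider the event that $Z$ shows this pattern, the clock of $i$ rings exactly once, no neighbouring clock rings, and the update picks the new value. It is determined by the initial values and the update randomness in that neighbourhood. Given all other initial values and update randomness, it has probability at least some $c(K)>0$. On this event $\{i\}$ is a free and active block.

By comparison with a binomial variable, there are at least $c'n$ such blocks except with probability $e^{-c'n}$, for some $c'=c'(K)>0$. This gives (C4) for $a$ large enough. $\square$

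### Proof of Proposition 1.6

Write $\beta=\beta(t)$. We first bound the energy carried by a block. Let $C_1=a^2+a\log K+1$, and for $\ell\in[\log n,n/a]$ put
$$B=\lfloor\min(a\ell,\ C_1\ell/\beta)\rfloor .$$
Thus $\beta B\le C_1\ell$, and $B=\lfloor a\ell\rfloor$ when $\beta\le a$. Call the triple *$\ell$-good* if the event in (C4) holds and $|h_V(Z_V)-h_V(Z'_V)|\le B$ for every block. We claim that
$$\mathrm P[\text{the triple is $\ell$-good}]\ge1-3e^{-\ell}. \tag{3}$$

For $\beta=0$ this follows from (C4). Let $\beta>0$. For a fixed set $V$ put
$$g_V(u)=H(u)-\min\{H(v):v=u\text{ outside }V\}.$$
Conditioning on the coordinates outside $V$ and comparing with a minimizer gives $\mu_\beta(g_V>r)\le K^{|V|}e^{-\beta r}$. So the probability that $g_V(Z)>C_1\ell/\beta$ for some $V\in\mathcal F_\ell$ is at most $e^{a\ell}K^{a\ell}e^{-C_1\ell}\le e^{-\ell}$. The same holds for $Z'$. By (C2), the integer $|h_V(Z_V)-h_V(Z'_V)|$ is at most $\max(g_V(Z),g_V(Z'))$. This proves (3).

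If $\beta=0$, then $\kappa_t=p_t\ge1/2$ and both assertions are clear. Otherwise $\mu_\beta(\Omega_t)=1/2$. Take $\ell=\log n$. By (C3) and (3), for $n\ge C$, with probability at least $4^{-a}/2$ the triple is $\ell$-good and $H(Z)\le t<H(Z')$. In particular $B\ge1$, so $\beta\le C_1\log n$.

Transform $Z$ into $Z'$ one block at a time, ordering the blocks by their least elements. There are at most $n$ steps. By (C1), the configuration after any fixed number of steps has law $\mu_\beta$. On the event above, one of these configurations satisfies $t-B<H\le t$. With (1) this gives
$$\frac{4^{-a}}{2n}\le\mu_\beta(t-B<H\le t)\le\kappa_te^{\beta B}\le\kappa_tn^{C_1}.$$
Finally, $p_{t+1}\le e^{\beta(t+1)}z_\beta=e^\beta p_t/\kappa_t\le n^Cp_t$. $\square$

### Proof of Lemma 1.7

*(i)* Put $r=(b+1)B$. Starting from a regular $x$, switch off its ones in $I$ in uniformly random order, until $L$ has dropped by at least $r$. This takes at most $r\le|I|/4$ steps, and the drop is at most $r+B$. Let $R$ be the set switched off and $x'$ the resulting vertex. Do the same independently from $\bar x$, obtaining $R'$ and $x''$.

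Both $x'$ and $x''$ vanish on $R\cup R'$, and they are opposite on the remaining set $T$. Join them by flipping the coordinates of $T$ in a Morris–Sinclair order for the increments of $L$. On this middle part,
$$L^--r-B-bB\le L\le L^+-r+bB=L^+-B .$$
The path $x\to x'\to x''\to\bar x$ therefore satisfies the bounds on $L$.

It remains to count visits. For $j\le r$, the first $j$ coordinates switched off form a given set with probability at most $1/\binom{\lceil|I|/4\rceil}{j}$. Summing this bound over all subsets of $I$ of size at most $r$ gives
$$\sum_{j\le r}\binom{|I|}{j}\Big/\binom{\lceil|I|/4\rceil}{j}\le\sum_{j\le r}(4e)^j\le2(4e)^r.$$

Fix $y$. On either descent, $y$ and the set switched off so far determine $x$. The two descents thus contribute at most $4(4e)^r$.

On the middle part, $x$ is determined by $y$, $R$, $R'$ and the set $F\subset T$ flipped so far. Given $x,R,R'$, the set $F$ is a prefix of the ordering with probability at most $bM^b/\binom{|T|}{|F|}$. Summing over $F$, and then over $R$ and $R'$, gives at most $bM^b(M+1)\cdot4(4e)^{2r}$.

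*(ii)* First flip the coordinates outside $I$ in a fixed order. This leaves $L$ unchanged. Then flip those of $I$ as follows. If some remaining upward flip keeps $L\le L^+$, make it. Otherwise make a remaining downward flip. One exists, because when only upward flips remain they all keep $L\le L(\bar x)$.

A downward flip occurs either when $L>L^+-B$ or when no upward flip remains. Hence $L\ge L^--2B$ throughout. A given vertex is reached from at most $M+1$ starting points in the first phase, and from at most $2^{|I|}$ in the second. $\square$

### Proof of Proposition 1.8

Write $\beta=\beta(t)$, $\kappa=\kappa_t$ and $A'=\Omega_t\setminus A$. Let $\partial A$ be the set of points of $A$ that differ from a point of $A'$ in one coordinate. Then $Q(A)\ge\pi_t(\partial A)/K$.

*Step 1: the coupling links the two sides.* Define the shell
$$\Sigma=\{u\in\Omega_t:\ e^{\beta(t-H(u))}\le2/(\kappa\delta)\}.$$
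By (1), $e^{\beta(t-H)}$ has mean at most $1/\kappa$ under $\pi_t$. Markov's inequality gives $\pi_t(\Sigma)\ge1-\delta/2$. By (1) again, $A\cap\Sigma$ and $A'\cap\Sigma$ both have $\mu_\beta$-mass at least $\kappa\delta/2$. Set
$$\ell=\log(6n)+2a\log\frac2{\kappa\delta}.$$
Then (C3) gives
$$\mathrm P[Z\in A\cap\Sigma,\ Z'\in A'\cap\Sigma]\ge6e^{-\ell}. \tag{4}$$
Proposition 1.6 gives $\ell\le C\log(n/\delta)$. If the constant in the hypotheses on $n$ and $\delta$ is large enough, we thus have $8(b+1)a\ell\le n/a$. We use $B$ and the notion of an $\ell$-good triple from the proof of Proposition 1.6.

*Step 2: the cube.* Let $\mathcal Q$ record the blocks, the values outside them, and the unordered pairs $\{Z_V,Z'_V\}$. It determines whether the triple is $\ell$-good, and which blocks are free or active.

Let $M\le n$ be the number of blocks on which $Z$ and $Z'$ differ. On each of them label the two options 0 and 1 in non-decreasing order of $h_V$, breaking ties by a fixed rule. This defines configurations $z(x)$ for $x\in\{0,1\}^M$.

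By (C1), given $\mathcal Q$ we have $(Z,Z')=(z(x),z(\bar x))$ with $x$ uniform. By (C2), $H(z(x))$ is a constant plus $\sum_iw_ix_i$. If the triple is $\ell$-good, then $w_i\in\{0,\dots,B\}$.

*Step 3: paths.* For an $\ell$-good triple, let $I$ index the blocks that are both free and active.

- If $|I|\ge8(b+1)a\ell$, use Lemma 1.7(i). By Hoeffding's inequality, $x$ fails to be regular with probability at most $2e^{-|I|/8}\le2e^{-\ell}$.
- Otherwise $|I|<n/a$, so all blocks are free by (C4). Use Lemma 1.7(ii).

In both cases the expected number of paths through a vertex is at most $e^{C\ell}$. Since $x$ is uniform given $\mathcal Q$, every set $\mathcal N$ of configurations satisfies
$$\mathrm P[\text{the path is defined and visits }\mathcal N]\le e^{C\ell}\,\mathrm E\big[\mathrm P[Z\in\mathcal N\mid\mathcal Q]\big]=e^{C\ell}\mu_\beta(\mathcal N). \tag{5}$$
This is a form of the complementary encoding of Jerrum and Sinclair [14].

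*Step 4: the path passes near $\partial A$.* By (3), (4) and Step 3, with probability at least $e^{-\ell}$ the path is defined and leads from $A\cap\Sigma$ to $A'\cap\Sigma$. Assume that this occurs.

By (2), the vertices of the path lie in $\Omega_t$. Each step can be refined into single-coordinate changes that stay inside its block and inside $\Omega_t$. For a free block this is the definition. If some block is not free, then $\beta\le a$, so $B=\lfloor a\ell\rfloor\ge\max h_V-\min h_V$. We are then in the case of Lemma 1.7(i), and the step starts from $H\le t-B$. So any order of changes will do.

The refined path contains a point of $\partial A$. Hence some vertex $u$ of the original path agrees with a point of $\partial A$ outside a set of $\mathcal F_\ell$. By (1), (2) and the definition of $\Sigma$, this vertex also satisfies
$$\mu_\beta(u)\le\frac2\delta\,e^{(2b+2)\beta B}\,\pi_t(u)\le e^{C\ell}\pi_t(u).$$

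Let $\mathcal N$ be the set of $u\in\Omega_t$ with these two properties. The configurations that agree with a given $v$ outside $V$ have total $\mu$-mass at most $K^{|V|}\mu(v)$. Therefore
$$\mu_\beta(\mathcal N)\le e^{C\ell}\pi_t(\mathcal N)\le e^{C\ell}e^{a\ell}K^{a\ell}\,\pi_t(\partial A).$$
The left side of (5) is at least $e^{-\ell}$. It follows that $\pi_t(\partial A)\ge e^{-C\ell}\ge(\delta/n)^C$. $\square$

### Proof of Lemma 1.9

Write $\pi=\pi_t$ and $G_i=G_{t,i}$. Norms are taken in $L^1(\pi)$. The operator $G_i$ is the conditional expectation given the other coordinates.

Choose $D$ maximizing $\phi\pi(D)-Q(D)$ among the sets with $\pi(D)\le3/4$. Comparison with the empty set gives $Q(D)<\phi$, so $\pi(D)<\delta$. If $\pi(A)\le1/2$, subadditivity of $Q$ and the choice of $D$ give
$$Q(A)\ge Q(A\cup D)-Q(D)\ge\phi\,\pi(A\setminus D).$$

Let $f$ be a function with median $m_f$. Apply this inequality to its upper level sets above $m_f$ and to its lower level sets below $m_f$, and integrate. We obtain
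$$\phi\,\|(f-m_f)\mathbf 1_{D^c}\|\le\frac12\sum_{i,u,v}\pi(u)G_i(u,v)|f(u)-f(v)|\le\sum_i\|f-G_if\|. \tag{6}$$

Now let $f$ be a probability density, and put
$$\eta=\|f-m_f\mathbf 1_{D^c}\|=\|(f-m_f)\mathbf 1_{D^c}\|+\|f\mathbf 1_D\|.$$
Then $|1-m_f\pi(D^c)|\le\eta$, so $f$ is within $2\eta$ of $\mathbf 1_{D^c}/\pi(D^c)$. That density is within $2\delta$ of 1. With (6),
$$\tfrac12\|f-1\|\le\delta+\|f\mathbf 1_D\|+\phi^{-1}\sum_i\|f-G_if\|. \tag{7}$$

Start the chain at a point $u$ drawn from $\pi$, and follow its density given $u$. The entropy of this density is initially at most $n\log K$ and never increases. So during one of the first $s$ sweeps, its decrease $d$ satisfies $\mathrm E[d]\le n\log K/s$.

Let $f=f_0$ be the density at the start of that sweep, and let $f_i=G_if_{i-1}$. Pinsker's inequality gives $\|f_i-f_{i-1}\|^2\le2(\operatorname{Ent}f_{i-1}-\operatorname{Ent}f_i)$. By Cauchy–Schwarz, $\|f_i-f\|\le\sqrt{2nd}$. Since $G_if_i=f_i$ and $G_i$ is a contraction, $\|f-G_if\|\le2\sqrt{2nd}$.

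By stationarity, $\mathrm E\|f\mathbf 1_D\|=\pi(D)<\delta$. Taking expectations in (7) gives the stated bound at the start of that sweep. The total variation distance does not increase afterwards. $\square$

### Proof of Theorem 1.10

By Proposition 1.5 it suffices to work under the hypothesis in the last sentence of the theorem. Part (i) follows from Proposition 1.8 and Lemma 1.9, both applied with $\delta/4$.

For (ii), Propositions 1.1 and 1.6 bound the expected number of ideal draws by $Nn^C$. So the ideal algorithm makes more than $T=\lceil2Nn^C/\delta\rceil$ draws with probability at most $\delta/2$. Put
$$\eta=\frac{\delta}{2T(K^2n+1)} .$$
After enlarging $C$ in the hypotheses of (ii), part (i) applies with accuracy $\eta^2$.

Call $u\in\Omega_j$ *slow for level $j$* if $\|G_j^s(u,\cdot)-\pi_j\|_{TV}>\eta$. By Markov's inequality, these points have $\pi_j$-mass at most $\eta$. They therefore also have mass at most $\eta$ under $\mu$, and under $\pi_{j'}$ for every $j'\ge j$.

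The current level never increases. Consider the event that one of the first $T$ ideal draws is slow for a level at which it could later be used. It has probability at most $TK^2n\eta$.

As long as the two runs agree, use the same starting point and couple the next draws maximally. From a point that is not slow, this coupling fails with probability at most $\eta$. The total failure probability is at most $\delta/2+TK^2n\eta+T\eta=\delta$. $\square$

### Proof of Corollary 1.11

By Proposition 1.1, the relative variance of the ideal estimator is at most $e^{\varepsilon^2/16}-1\le\varepsilon^2/8$. By Chebyshev's inequality, its relative error exceeds $\varepsilon$ with probability at most $1/8$. Apply Theorem 1.10(ii) with $\delta=1/8$. Each of the at most $8Nn^C$ draws costs at most $ns$ updates. $\square$

### Proof of Proposition 2.1

We use the high-temperature theorem of Caputo, Menz and Tetali [2]. It gives $\beta_0\in(0,1]$ and $\rho>0$, depending only on $K$, such that every $K$-local score satisfies $\mathrm{MLSI}(\rho)$ for $\beta\le\beta_0$. By Theorem 1.10(a), it suffices to show that $\beta(t)>\beta_0$ implies $p_t<e^{-cn}$ for large $n$.

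Take the coordinates with disjoint neighbourhoods from the proof of Proposition 1.5, and condition on all the others. Then $H$ is a sum of independent contributions. For $\beta\le\beta_0$, each has conditional variance bounded below, with probability bounded below. So $\operatorname{var}_{\mu_\beta}[H]\ge c_1n$ for some $c_1=c_1(K)>0$. The derivative of $\mathrm E_{\mu_\beta}[H]$ is minus this variance, which gives
$$\mathrm E_{\mu_{\beta_0}}[H]\le\mathrm E_\mu[H]-c_1\beta_0n .$$

Linearizing $\mathrm{MLSI}(\rho)$ gives $\operatorname{var}_{\mu_{\beta_0}}[H]\le2\mathcal E(H,H)/\rho\le2K^4n/\rho$. If $\beta(t)>\beta_0$, then $\mu_{\beta_0}(H>t)>1/2$. Chebyshev's inequality now gives $t\le\mathrm E_\mu[H]-c_1\beta_0n/2$ for large $n$. By the bounded differences inequality, $p_t\le\exp(-c_1^2\beta_0^2n/(2K^4))$. $\square$

### Proof of Proposition 2.2

Here $\mu_\beta$ is the zero-field Ising model with edge activity $e^{\pm\beta}$. For $\beta\le\beta_1$, the activity lies in a compact subset of the uniqueness interval $(\frac{\Delta-2}{\Delta},\frac{\Delta}{\Delta-2})$. Chen, Liu and Vigoda [6] prove $\mathrm{MLSI}(\rho)$ in this range, with $\rho=\rho(\Delta,\beta_1)>0$. Apply Theorem 1.10(a). $\square$

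### Proof of Proposition 2.3

The score is non-decreasing, hence barrier-free. By Theorem 1.10(b), it suffices to prove $\mathrm{MLSI}(\rho)$ uniformly in $\beta$. For $\beta=0$ the measure is a product, and $\rho=1$ works. The inequality passes from a graph to a union of its components. After adding a disjoint star, we may therefore assume that the maximum degree is exactly $\Delta$.

For $\beta>0$, the measure $\mu_\beta$ is the antiferromagnetic two-spin system with edge activities $\theta=e^{-\beta}$ and 1, and field $\lambda$. Put $d=\Delta-1$, and let $x$ be the positive fixed point of
$$F(x)=\lambda\Big(\frac{\theta x+1}{x+1}\Big)^d .$$
Chen, Feng, Yin and Zhang [4] prove the following for antiferromagnetic systems with both edge activities at most 1. If $|F'(x)|\le1-\zeta$, then $\mathrm{MLSI}(\rho)$ holds with $\rho>0$ depending only on $\zeta$.

Put $y=(\theta x+1)/(x+1)$, so that $x=\lambda y^d$. Direct computation gives
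$$|F'(x)|=\frac{d(1-y)}{1+\theta x},\qquad y(1+\lambda y^d)=1+\theta x\ge1 .$$
Hence $y\ge y_0$, where $y_0(1+\lambda y_0^d)=1$, and so $|F'(x)|\le d(1-y_0)$. This last quantity is the value of $|F'(x)|$ at $\theta=0$. It is less than 1 exactly when $\lambda<\lambda_c(\Delta)$. So $\zeta$ can be chosen independently of $\beta$. $\square$

### Proof of Theorem 2.4

We take $K=2^k$. A set of clauses is *connected* if it is connected through shared variables. A variable is *private* in a set of clauses if it occurs in exactly one of them.

Put $D=2^k/(16k)$ and $\gamma=1/(2e^3k^42^k)$. A variable is *heavy* if it occurs in more than $D$ clauses. Following [5, 9], first declare the heavy variables *bad*. Then, as long as some further clause has three bad variables, declare that clause and all its variables bad. The remaining clauses and variables are *good*.

*Step 1: the formula.* With probability tending to 1, the following properties hold. They are variants of those in [5, 9].

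- **(F1)** For every $j$, there are at most $n^2(e\alpha k^2)^j$ connected sets of $j$ clauses.
- **(F2)** Any $j\le\gamma n$ clauses contain at least $(k-2)j$ variables. Hence they contain at least $2(k-2)j-kj=(k-4)j$ private variables.
- **(F3)** There are at most $\gamma n$ bad clauses. Any connected set of $j\ge\log n$ clauses contains at most $j/k$ of them.

A random clause meets a given one with probability at most $k^2/n$. Summing over spanning trees, the expected number of connected sets of size $j$ is at most
$$(e\alpha n/j)^j\,j^{j-2}\,(k^2/n)^{j-1}\le nj^{-2}(e\alpha k^2)^j .$$
Markov's inequality gives (F1).

For (F2), expose the $kj$ positions of the clauses in turn. Each repeats an earlier variable with probability at most $2kj/n$. The expected number of violating sets of size $j$ is therefore at most
$$(e\alpha n/j)^j\binom{kj}{2j}(2kj/n)^{2j}\le(e^3\alpha k^4j/n)^j\le\big(j/(2\gamma n)\big)^j.$$
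The sum over $1\le j\le\gamma n$ tends to 0.

For (F3), let $O$ count the occurrences of $h$ given variables in at most $\alpha n$ random clauses. Then $\mathrm E[e^O]\le e^{(e-1)k\alpha h}$. Since $k\alpha\le2^{-11}D$,
$$\mathrm P[O\ge hD/2]\le e^{-hD/4}. \tag{8}$$
For large $k$, a union bound shows that with probability tending to 1 there are fewer than $\lfloor\gamma n\rfloor$ heavy variables.

Next, suppose that a connected set of $j$ clauses contains $h=\lceil j/k^2\rceil$ heavy variables. The set itself accounts for at most $kj\le hD/2$ of their occurrences, so (8) applies to the other clauses. For large $k$, the expected number of such sets is at most
$$n\,2^{kj}\,2^{kj}\,e^{-jD/(4k^2)}\le ne^{-2j}.$$
So with probability tending to 1, every connected set of $j\ge\log n$ clauses contains at most $j/k^2$ heavy variables.

When a clause becomes bad, it creates at most $k-3$ new bad variables. If there were $\lfloor\gamma n\rfloor$ bad clauses, the first $\lfloor\gamma n\rfloor$ would thus violate (F2). This proves the first part of (F3).

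Now let $\mathcal C$ be a connected set of $j\ge\log n$ clauses. Let $\mathcal B$ be the union of the connected components of bad clauses that contain a clause of $\mathcal C$, and let $h$ count the heavy variables in $\mathcal B$. Then $\mathcal B$ has at most $h+(k-3)|\mathcal B|$ variables, so (F2) gives $|\mathcal B|\le h$. Since $\mathcal C\cup\mathcal B$ is connected, $h\le(j+|\mathcal B|)/k^2$. Hence $|\mathcal B|\le j/k$, which completes (F3).

We now fix a formula satisfying (F1)–(F3), and any $\beta\ge0$.

*Step 2: small sets of clauses have no barrier.* By (F2), any $j\le\gamma n$ clauses can be ordered as $c_1,\dots,c_j$ so that $c_i$ has a variable $v_i$ that occurs in no later clause. From any assignment, set $v_1,v_2,\dots$ in turn so as to satisfy $c_1,c_2,\dots$. The change of $v_i$ does not affect later clauses, and each earlier clause stays satisfied by its own variable.

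So the number of violated clauses in the set never increases, and it ends at zero. The other variables can then be changed freely. Any two assignments are thus joined by a path on which this number never exceeds the larger of its two end values.

*Step 3: good variables are nearly uniform.* We use the local lemma in the form given by Haeupler, Saha and Srinivasan [12]. Consider events determined by independent variables, each sharing variables with at most $d$ others, and each of probability at most $x(1-x)^d$. Then with positive probability none of them occurs. Moreover, conditioning on this multiplies the probability of any event that shares variables with at most $d'$ of them by at most $(1-x)^{-d'}$.

Fix the values of the bad variables, and excuse each good clause independently with probability $e^{-\beta}$. The conditional law of the good variables under $\mu_\beta$ is the uniform law, conditioned on no good clause being both violated and unexcused.

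Each of these events has probability at most $2^{2-k}$, and shares good variables with at most $kD$ others. The lemma applies with $x=2^{3-k}$, since $kDx=1/2$. As $(1-x)^{-D}\le e^{1/k}$, any $h$ good variables take prescribed values with $\mu_\beta$-probability at most
$$\big(\tfrac12e^{1/k}\big)^h. \tag{9}$$

The formula is also satisfiable. Indeed, Step 2 satisfies the bad clauses, and the lemma without excuses extends the assignment to the good variables.

*Step 4: patching.* Given several assignments, call a set $T$ of variables *closed* if each of the assignments satisfies every clause not contained in $T$ by a literal outside $T$. We use three direct consequences of this definition.

- An intersection of closed sets is closed.
- Whether $T$ is closed depends only on the values outside $T$.
- If $T$ is closed, then whether a subset of $T$ is closed depends only on the clauses contained in $T$ and the values in $T$.

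Let $W\sim\mu$ and $Y\sim\mu_\beta$ be independent, and let $S_1$ be the smallest set that is closed for $(W,Y)$. Let $\Psi(W,Y)$ be equal to $Y$ on $S_1$ and to $W$ elsewhere. We claim that $\Psi(W,Y)$ has law $\mu_\beta$.

For each fixed $T$, the event $\{S_1=T\}$ is invariant under exchanging $W$ and $Y$ outside $T$. On this event $H(Y)$ depends only on $Y_T$, so the exchange preserves $\mu\otimes\mu_\beta$. It turns $Y$ into $\Psi(W,Y)$, which proves the claim. This exchange argument is in the spirit of disagreement percolation [24]. A related clause-by-clause coupling appears in [7].

*Step 5: the coupling.* Let $(W,W')$ be the states at times 0 and $1/k$ of the stationary Glauber dynamics for the uniform law. The variables where they differ are the *seeds*. Each variable is a seed independently, with probability at most $1/(2k)$. Let $Y,Y'\sim\mu_\beta$ be independent of each other and of $(W,W')$, and put
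$$Z=\Psi(W,Y),\qquad Z'=\Psi(W',Y').$$
Let $S$ be the smallest set that contains the seeds and is closed for all four of $W,W',Y,Y'$. The blocks are the connected components of $S$, where two variables are linked if they lie in a common clause contained in $S$.

The set $S$ contains the closed sets that define $Z$ and $Z'$. So $Z=W=W'=Z'$ outside $S$. These values satisfy every clause not contained in $S$. This gives (C2), with $h_V$ counting the violated clauses contained in $V$.

For (C1), exchange $(W,Y)$ with $(W',Y')$ on one block. This preserves the seeds and the values outside $S$. For each clause contained in $S$, it only permutes the four restrictions to that clause. Hence it preserves $S$. It also preserves the probability of $(W,W')$ and the sum $H(Y)+H(Y')$, so it preserves the joint law.

The conditions for a subset of $S$ to be closed split over the blocks. So $Z_V$ is a function of $(W_V,Y_V)$, and $Z'_V$ is the same function of $(W'_V,Y'_V)$. The exchange therefore swaps $Z$ and $Z'$ on the chosen block and changes them nowhere else. This proves (C1).

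The uniform law satisfies $\mathrm{MLSI}(1)$. Apply Lemma 1.4 to it with
$$f(w)=\mathrm P[\Psi(w,Y)\in A],\qquad g(w)=\mathrm P[\Psi(w,Y')\in A'].$$
By Step 4 their means are $\mu_\beta(A)$ and $\mu_\beta(A')$. This gives (C3).

*Step 6: the blocks are small.* The set $S$ can be built from the seeds by absorbing clauses one at a time. A clause may be absorbed when one of the four assignments falsifies all its literals outside the current set. Its variables are then added to the set. At the end, the absorbed clauses are exactly those contained in $S$.

Let $j_0=\lceil4\ell\rceil$, where $\ell\ge\log n$ and $kj_0\le\gamma n$. Suppose that some block contains at least $j_0$ clauses. An absorption merges at most $k$ components. So at some moment the absorbed clauses have a component $\mathcal C$ of size $j\in[j_0,kj_0]$. For each $c\in\mathcal C$, one of the four assignments falsifies every literal of $c$ whose variable is private in $\mathcal C$ and is not a seed.

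Fix a connected set $\mathcal C$ of $j$ clauses, and one of the $4^j$ ways to choose an assignment for each clause. By (F2), $\mathcal C$ has at least $(k-4)j$ private variables. By (F3), at most $j$ of them lie in bad clauses. At most $2j$ others are bad. So at least $(k-7)j$ are good, and each of these must be a seed or take a prescribed value in a prescribed assignment.

Sum over which of these variables are seeds, and use independence and (9). The probability is at most
$$\Big(\frac1{2k}+\frac12e^{1/k}\Big)^{(k-7)j}\le\big(\tfrac12e^{2/k}\big)^{(k-7)j}\le(e^22^{7-k})^j .$$
By (F1) and $\alpha k^2\le2^{k-15}$, a block with at least $j_0$ clauses thus exists with probability at most
$$\sum_{j\ge j_0}n^2\big(e^32^{9-k}\alpha k^2\big)^j\le n^2\sum_{j\ge j_0}(e^3/64)^j\le2n^2e^{-j_0}\le e^{-\ell}.$$

Let $\mathcal F_\ell$ consist of the singletons and of the variable sets of connected sets of fewer than $j_0$ clauses. Take $a=a(k)$ large. By (F1), this family has at most $e^{a\ell}$ members, each of at most $a\ell$ variables. Outside the event just bounded, every block belongs to $\mathcal F_\ell$, satisfies $0\le h_V<j_0$, and is free by Step 2. This is (C4). Theorem 1.10 and Corollary 1.11 now apply. $\square$
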